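# Short Proofs for Collaborative Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addanki and Kasiviswanathan showed that $M$ entities whose causal graphs form large, well separated clusters can learn these graphs with a number of atomic interventions per entity that is logarithmic in $M$. We give short proofs of their main theorem, on approximate recovery, and of its companion, on exact recovery. Both rest on one event, which concerns a single random intervention per entity and is controlled by Markov's inequality. Approximate recovery then needs one use of Hoeffding's inequality, and exact recovery needs an induction over the nodes. No bound is weakened. For $k$ clusters with separation $\alpha$ and failure probability $\delta$, the exact-recovery bound $O(\log(M/\delta)/\alpha+k^2)$ improves to $k$.

## 1 Introduction

In this paper, we revisit the *collaborative causal discovery* problem of Addanki and Kasiviswanathan [AK21]. Each of $M$ entities has an unknown causal graph on the same $n$ observed variables, possibly with latent confounders. It wants to learn the corresponding maximal ancestral graph (MAG) by intervening on one variable at a time. An entity working alone may need $\Omega(n)$ interventions. Entities with similar graphs can share this work, but they do not know in advance which graphs are similar.

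### 1.1 Our Contributions

Section 2 recalls the model. The entities form $k$ unknown clusters, and all degrees are at most $\Delta$. MAGs in one cluster differ at no more than $\beta n$ nodes, and MAGs in different clusters differ at no fewer than $\alpha n$.

In Section 3 we prove the main theorem of [AK21], their Theorem 3.5: with $O(\Delta\log(M/\delta)/(\alpha-\beta)^2)$ interventions each, all entities obtain a MAG within distance $\beta n$ of their own. We keep their cluster test and their random assignment of entities to nodes. From there, the original proof bounds the number of entities assigned to each node, conditions on that bound, and proves two concentration estimates for pairwise agreement scores. We replace these steps by the computation of one expectation (Lemma 3.2). The recovery stage now costs one intervention instead of $\Delta+1$, and smaller clusters suffice.

In Section 4 we prove their Theorem 4.2, which gives exact recovery for $\beta=0$ at cost
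$$\min\{O(\Delta\log(M/\delta)/\alpha),\ O(\log(M/\delta)/\alpha+k^2)\}.$$
The original proof uses two more clustering algorithms, one of which runs for up to $k^2$ randomized rounds, and a further procedure that turns clusters into graphs. We reuse Lemma 3.2 and make one pass over the nodes. This costs $\min\{k,\ O(\Delta\log(k/\delta)/\alpha)\}$, and the algorithm takes no parameters. The term $k$ is optimal up to an additive one.

All proofs are given in full in the appendix. None uses a lemma of [AK21].

### 1.2 Related Work

The closest work is [AK21], and we know of no other proofs of its theorems. As in that paper, the test for ancestry comes from Kocaoglu, Shanmugam and Bareinboim [KSB17]. Lemma 3.2 is an instance of the classical exponential-moment method [Che52].

We view a MAG as a word whose letters can be probed one at a time. This places the problem in the setting of interactive recommendation systems [DKR02, AALPT08, AAAP09, NP11]. The principle behind Section 4 is to share random probes and to probe for oneself only where reports conflict. It comes from that literature, in particular from Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [AALPT08]. We claim only its application to the present problem.

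## 2 Model and Problem Statement

**Notation.** Let $V$ be the set of $n$ observed nodes. Throughout, $M\ge2$, $0<\delta<1$ and $0\le\beta<\alpha\le1$.

**Maximal Ancestral Graphs.** Entity $i\in[M]$ has a causal DAG $\mathcal D_i$ on $V$ and some latent nodes. Its MAG $\mathcal M_i$ is the following mixed graph on $V$ [RS02]. Nodes $u,v$ are adjacent when no subset of $V\setminus\{u,v\}$ d-separates them in $\mathcal D_i$. Their edge is $u\to v$ if $u$ is an ancestor of $v$ in $\mathcal D_i$, and $u\leftrightarrow v$ if neither is an ancestor of the other.

Write $\Gamma_i(u)$ for the neighbors of $u$ in $\mathcal M_i$ and $\mathrm{ch}_i(u)$ for its children. Write $N_i(u)$ for the set of edges at $u$, with their orientations. Put
$$\Delta=\max_{i,u}|\Gamma_i(u)|,\qquad d(\mathcal M_i,\mathcal M_j)=|\{u\in V: N_i(u)\ne N_j(u)\}|.$$

**Access.** An entity can run exact conditional independence tests on its observational distribution, and on its distribution under $\mathrm{do}(u)$ for $u\in V$. These distributions are Markov and faithful to $\mathcal D_i$, and to $\mathcal D_i$ with the edges into $u$ deleted, respectively. An entity's cost is the number of nodes on which it intervenes.

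**Clusters.** The MAGs have the *$(\alpha,\beta)$-clustering property* if there is a partition $C_1,\dots,C_k$ of $[M]$ such that $d\le\beta n$ within parts and $d\ge\alpha n$ between parts. The case $\beta=0$ is called *$\alpha$-clustering*.

The *dominant MAG* of $C_a$ is its most frequent MAG. The members that have it are *dominant*, and they form a fraction $\gamma_a$ of $C_a$. We assume
$$\gamma_a>\frac12\quad\text{and}\quad |C_a|\ \ge\ \frac{2n\ln(6M/\delta)}{(2\gamma_a-1)^2}\qquad\text{for all }a\in[k].\tag{$\star$}$$

This asks no more than [AK21] does. The size condition in their Theorem 3.5 is misprinted. The one their proof uses is $|C_a|\ge 8n\log(nM/\delta)/(2\gamma_a-1)^2$ (their Claim C.2), which implies ours. The condition $\gamma_a>1/2$ is implicit there: their proof uses $2\gamma_a-1$ as a positive margin, and their theorem fails without it (see Appendix B). Under $\alpha$-clustering every $\gamma_a$ equals $1$, and $(\star)$ is the hypothesis $|C_a|=\Omega(n\log(M/\delta))$ of their Theorem 4.2.

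## 3 Causal Discovery under $(\alpha,\beta)$-Clustering

The proofs for this section are in Appendices A and B.

**Letters.** Call $\ell_i(u)=(\Gamma_i(u),\mathrm{ch}_i(u))$ the *letter* of entity $i$ at $u$. The next lemma contains all the causal reasoning that our algorithms need.

**Lemma 3.1.** *One intervention on $u$ reveals $\ell_i(u)$. The letters of entity $i$ at $u$ and at the nodes of $\Gamma_i(u)$ determine $N_i(u)$.*

Thus $N_i(u)$ costs at most $\Delta+1$ interventions, and the $n$ letters of an entity determine its MAG.

### 3.1 One Random Intervention per Entity

Let each entity $i$ independently draw a uniform node $\pi(i)$, intervene on it, and report $\ell_i(\pi(i))$. We call $i$ a *voter at* $\pi(i)$. Let $\mathcal E$ be the event that every cluster has, at every node, strictly more dominant voters than other voters.

**Lemma 3.2.** *Under $(\star)$, the event $\mathcal E$ fails with probability at most $\delta/6$.*

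### 3.2 Learning the Causal Graphs

**Overview of Algorithm Vote.** A common sample of nodes shows which entities are close to each other. Each cluster then elects its dominant MAG letter by letter.

> **Algorithm 1 (Vote).** Input: $\alpha,\beta,\delta$.
>
> 1. Draw $s=\lfloor4\ln(M/\delta)/(\alpha-\beta)^2\rfloor$ independent uniform nodes. Every entity $i$ finds $N_i(u)$ for each drawn node $u$.
> 2. Join $i$ and $j$ if $N_i(u)\ne N_j(u)$ for at most $(\alpha+\beta)s/2$ of the draws. Form the connected components.
> 3. Every entity $i$ draws $\pi(i)$ and reports $\ell_i(\pi(i))$.
> 4. In each component, take the most frequent report at each node, and give every member the MAG with these letters. If this does not define a MAG, output any MAG.

**Theorem 3.3.** *Assume $(\alpha,\beta)$-clustering and $(\star)$. With probability at least $1-\delta$, Algorithm Vote gives every entity $i$ the dominant MAG $\widehat{\mathcal M}_i$ of its cluster, so that $d(\mathcal M_i,\widehat{\mathcal M}_i)\le\beta n$. Each entity makes at most*
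$$1+\frac{4(\Delta+1)\ln(M/\delta)}{(\alpha-\beta)^2}$$
*atomic interventions.*

The proof also covers Algorithm $(\alpha,\beta)$-Recovery of [AK21] itself. There a voter at $u$ reports $N_i(u)$ instead of $\ell_i(u)$, and the most frequent report is again chosen. The additive $1$ becomes $\Delta+1$, which is exactly the bound of their Theorem 3.5.

## 4 Causal Discovery under $\alpha$-Clustering

The proofs for this section are in Appendix C.

**Overview of Algorithm Sweep.** When $\beta=0$, the event $\mathcal E$ says that every cluster has a voter at every node. So if the voters at $u$ within a union of clusters are unanimous, they are right about all its members. Otherwise the members intervene on $u$, and the union splits.

> **Algorithm 2 (Sweep).**
>
> 1. Every entity $i$ draws $\pi(i)$ and reports $\ell_i(\pi(i))$. Start with the single group $[M]$.
> 2. Visit the nodes in a uniformly random order. At node $u$, do the following for each current group $G$.
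>    - If the voters at $u$ in $G$ reported exactly one distinct letter, all members of $G$ record it.
>    - Otherwise, each member of $G$ intervenes on $u$ and records its own letter. Split $G$ according to these letters.
> 3. Every entity outputs the MAG with its recorded letters, or any MAG if there is none.

**Theorem 4.1.** *Assume $\alpha$-clustering, with $|C_a|\ge2n\ln(6M/\delta)$ for all $a$. With probability at least $1-\delta$, Algorithm Sweep recovers every $\mathcal M_i$ exactly, and each entity makes at most*
$$\min\left\{k,\ 1+\left\lceil\frac{(\Delta+1)\ln(k^2/\delta)}{\alpha}\right\rceil\right\}$$
*atomic interventions.*

Since $k\le k^2$ and $k\le M$, this implies Theorem 4.2 of [AK21].

### 4.1 Lower Bound on the Number of Interventions

The next statement is not used in either theorem. It shows that $k-1$ interventions can be necessary when $\delta<1/k$.

**Proposition 4.2.** *Let $k\ge2$. There are $\alpha$-clustered instances with $k$ arbitrarily large clusters, $\Delta=1$ and $\alpha=1/(k-1)$, on which any algorithm making at most $q$ interventions per entity has worst-case probability of exact recovery at most $(q+1)/k$.*

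## 5 Conclusion

One random intervention per entity gives every large cluster a correct majority at every node. This single fact drives both recovery theorems of [AK21]. For exact recovery it also shows that $k$ interventions per entity suffice whatever the degrees and the separation. It would be interesting to know whether the factor $\Delta$ can likewise be traded for a function of $k$ when $\beta>0$.

---

# Appendix

## A Reading a Letter

**Proof of Lemma 3.1.** By the definition of adjacency, observational tests give $\Gamma_i(u)$. Under $\mathrm{do}(u)$, nodes $u$ and $v$ are dependent exactly when a path without colliders joins them. No edge now enters $u$, so such a path is directed from $u$ to $v$. Hence $\mathrm{ch}_i(u)$ consists of the $v\in\Gamma_i(u)$ that depend on $u$ under $\mathrm{do}(u)$.

For $v\in\Gamma_i(u)$, the edge is $u\to v$ if $v\in\mathrm{ch}_i(u)$, it is $u\leftarrow v$ if $u\in\mathrm{ch}_i(v)$, and otherwise it is $u\leftrightarrow v$. ∎

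## B Discovery under $(\alpha,\beta)$-Clustering

**Proof of Lemma 3.2.** Fix a node $u$ and a cluster $C$ with dominant fraction $\gamma$. Give $i\in C$ the weight $t_i=1/(2\gamma)$ if it is dominant, and $t_i=2\gamma$ otherwise. Let $W$ be the product of the weights of the voters at $u$ in $C$, with the empty product equal to $1$.

If the dominant voters do not outnumber the others, then $W\ge1$, because $2\gamma>1$. The average weight in $C$ is
$$\tfrac12+2\gamma(1-\gamma)=1-\tfrac12(2\gamma-1)^2.$$
Markov's inequality, independence and $(\star)$ therefore give
$$\Pr[W\ge1]\le\mathbf E\,W=\prod_{i\in C}\Big(1+\frac{t_i-1}{n}\Big)\le\exp\Big(-\frac{|C|(2\gamma-1)^2}{2n}\Big)\le\frac{\delta}{6M}.$$
Every cluster has at least $n$ members, so there are $kn\le M$ pairs $(C,u)$. Take a union bound. ∎

**Proof of Theorem 3.3.** We use Hoeffding's inequality [Hoe63]: if $X$ is the average of $s$ independent Bernoulli$(p)$ variables and $\varepsilon>0$, then each of $\Pr[X\ge p+\varepsilon]$ and $\Pr[X\le p-\varepsilon]$ is at most $e^{-2s\varepsilon^2}$.

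Two entities differ at a uniform node with probability at most $\beta$ if they share a cluster, and at least $\alpha$ if they do not. So step 2 misjudges a given pair with probability at most
$$e^{-s(\alpha-\beta)^2/2}\le\sqrt e\,(\delta/M)^2,$$
where the factor $\sqrt e$ pays for rounding $s$ down. There are fewer than $M^2/2$ pairs. Hence the components are the true clusters, except with probability at most $\sqrt e\,\delta^2/2\le5\delta/6$.

By Lemma 3.2, with probability at least $1-\delta$ the components are correct and $\mathcal E$ holds. In that case, in each cluster and at each node, the dominant voters all make the same report and form a strict majority. So step 4 returns the dominant MAG. This is the MAG of a member of the cluster, and is therefore within $\beta n$ of the MAG of every member.

By Lemma 3.1, each entity makes at most $(\Delta+1)s+1$ interventions. ∎

**Why $\gamma_a>1/2$ is needed in [AK21].** Take three disjoint edges on six nodes, and encode their directions by three bits. Form one cluster from the graphs $110,101,011,000$ in proportions $0.3,0.3,0.3,0.1$. Any two of these graphs are at distance $4$, so we may take $\beta n=4$ and $\alpha=1$. Each bit equals $1$ for $60\%$ of the members. As the cluster grows, its node-by-node vote returns $111$ with probability tending to one. That graph is at distance $6>\beta n$ from $000$.

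## C Discovery under $\alpha$-Clustering

**Proof of Theorem 4.1.** Assume $\mathcal E$. We show by induction that groups are unions of clusters and that all recorded letters are true.

Let $G$ be a union of clusters when $u$ is visited. Members of a cluster have equal letters, and every cluster has a voter at $u$. So the reports at $u$ in $G$ are exactly the values $\ell_i(u)$, $i\in G$. If there is only one value, it is true for everyone in $G$. Otherwise everyone in $G$ reads their own letter, and $G$ splits into strictly smaller unions of clusters. This completes the induction, and Lemma 3.1 gives exact recovery.

In step 2 an entity intervenes only when its group loses a cluster, which happens at most $k-1$ times. Its total cost is thus at most $k$.

For the second bound, take $i,j$ in different clusters and put $B=\{v:\ell_i(v)\ne\ell_j(v)\}$. By Lemma 3.1, every $u$ with $N_i(u)\ne N_j(u)$ lies in $B$ or is adjacent in $\mathcal M_i$ to a node of $B$. Hence $(\Delta+1)|B|\ge\alpha n$.

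Let $r=\lceil(\Delta+1)\ln(k^2/\delta)/\alpha\rceil$. The first $r$ visited nodes (all nodes, if $r>n$) miss $B$ with probability at most $(1-|B|/n)^r\le\delta/k^2$. So, except with probability at most $\delta/2$, they separate all pairs of clusters. No group can split after that, and the cost is at most $1+r$. The total failure probability is at most $\delta/6+\delta/2<\delta$. ∎

**Proof of Proposition 4.2.** Divide the nodes into pairs $(x,y)$, and the pairs into $k-1$ equal blocks. In type $0$, each pair has its own latent common parent, so its edge is $x\leftrightarrow y$. In type $a\in[k-1]$, the pairs of block $a$ have $x\to y$ instead. Distinct types are at distance at least $n/(k-1)$. Take any number of entities of each type, and one more entity whose type is uniformly random.

All types give the same answers to observational tests. Types $0$ and $a$ also give the same answers under every intervention outside block $a$.

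Fix the algorithm's random choices, and run it with the extra entity of type $0$. That entity intervenes in at most $q$ blocks. The run is unchanged if its type is any untouched block. So the output is correct for at most $q+1$ of the $k$ types. Averaging over the random choices gives a type on which the success probability is at most $(q+1)/k$. ∎
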